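\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}^{\pi}_{z}}
\newcommand{\lo}{\underline{v}}
\newcommand{\hi}{\bar{v}}

\begin{document}
\baselineskip=16pt

\title[A short proof for discounted semi-Markov decision problems]
{A Short Proof of the Optimality Theorem for Semi-Markov Decision Problems with Bounded Discounted Cost and General Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expected utility of the infinite horizon discounted cost of a controlled semi-Markov process with countably many states and a bounded non-negative cost rate. Bhabak and Saha showed that the value function is the only solution of the optimality equation between two explicit bounds, that value iteration converges from both bounds, and that some policy which is stationary in an augmented state is optimal. They assume a sojourn time condition, a compactness-continuity condition, and a utility that is convex, or concave with finite derivative at zero. Keeping the first two conditions, we give a two-step proof that covers every continuous non-decreasing utility. It needs no finite horizon problem and no estimate of a truncation error.
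\end{abstract}

\maketitle

\section{Introduction}
This note concerns a controlled semi-Markov process on a countable state space, in which cost accrues at a bounded non-negative rate and is discounted. The controller minimizes the expectation of a utility $U$ of the total cost. The main theorem of Bhabak and Saha \cite[Theorems 2 and 4]{BS21} solves this problem under a sojourn time condition and a compactness-continuity condition, when $U$ is convex, or concave with finite derivative at zero. We give a short proof of all its conclusions under the same two conditions, asking only that $U$ be continuous and non-decreasing.

Risk-sensitive Markov decision problems go back to Howard and Matheson \cite{HM72}; see \cite{BJ24} for a survey. For semi-Markov processes, general utilities on a fixed time interval are treated in \cite{HLG18}, and a risk probability criterion for non-explosive processes in \cite{WCH25}. The proof in \cite{BS21} adapts the state augmentation and the sandwich argument of B\"auerle and Rieder \cite{BR14}. It first solves the problem stopped at the $n$th jump. It then bounds the truncation error, uniformly over policies, by a tangent line inequality for $U$, and passes this bound through the Bellman operator to get the optimality equation. Uniqueness requires a second family of finite horizon problems and a second estimate, and the estimates are made separately for concave and convex $U$. The same scheme is used for games in \cite{BS22}. In discrete time, Laschos, Seidel and Obermayer \cite{LSO19} had already removed convexity and concavity, and B\"auerle and Glauner \cite{BG20} allow unbounded costs for convex $U$. These two papers also reach the infinite horizon through the finite horizon problem.

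We never approximate the control problem. Along almost every trajectory, the two bounds imposed on a solution of the optimality equation both tend to the utility of the total cost. This forces every solution to be the value function. Value iteration from either bound is monotone, so its limit is a solution by Dini's theorem. These two observations give all the conclusions at once, and none of the stages listed above is needed.

The tools are classical. The first observation is a verification argument in the manner of Dubins and Savage \cite{DS65}. The closing of the two bounds is an almost sure form of the upper and lower convergent utilities of Kreps \cite{K77}, who has countably many states and finitely many actions. Exchanging monotone limits with minima over compact sets is standard, see Sch\"al \cite{S75}. Monotone iteration and martingale verification are combined for risk-sensitive stopping in \cite{JPS19}. Our contribution is to show that these tools alone yield the theorem of \cite{BS21}.

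Section 2 sets up the model, and Section 3 contains the theorem and its proof. Section 4, on which that proof does not depend, recovers the finite horizon optimality result and the error bounds of \cite{BS21}.

\section{The Control Model}
The model has the following data.
\begin{itemize}
\item A countable state space $E$, a Borel action space $A$, and non-empty Borel sets $A(i)\subset A$ of admissible actions. Put $K=\{(i,a):i\in E,\ a\in A(i)\}$.
\item A stochastic kernel $Q(ds,j|i,a)$ on $(0,\infty)\times E$ given $K$, the joint law of the sojourn time and the next state.
\item A measurable cost rate $c:K\to[0,\bar c]$, with $0<\bar c<\infty$, and a discount rate $\alpha>0$.
\item A continuous non-decreasing utility $U:[0,\infty)\to\mathbb{R}$.
\end{itemize}
As in \cite{BR14,BS21}, the state is augmented by the current time $t$ and the discounted cost $\lambda$ paid so far. Write $z=(t,i,\lambda)$ for a point of $S=[0,\infty)\times E\times[0,\infty)$. Under the action $a\in A(i)$, a pair $(s,j)$ is drawn from $Q(\cdot|i,a)$ and $z$ moves to
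\begin{equation}\label{step}
z'=(t+s,j,\lambda'),\qquad
\lambda'=\lambda+\frac{c(i,a)}{\alpha}\big(e^{-\alpha t}-e^{-\alpha(t+s)}\big).
\end{equation}
Let $r(z)=\lambda+\frac{\bar c}{\alpha}e^{-\alpha t}$, the total cost if the rate $\bar c$ were paid from time $t$ on. Since $0\le c\le\bar c$, every transition satisfies
\begin{equation}\label{nest}
\lambda\le\lambda'\le r(z')\le r(z).
\end{equation}

\begin{definition}
A policy $\pi=\{\pi_n\}_{n\ge0}$ assigns to each history $(z_0,a_0,\dots,a_{n-1},z_n)$, in a measurable way, an action admissible at $z_n$. The set of policies is $\Pi$. Let $F$ be the set of measurable $f:S\to A$ with $f(t,i,\lambda)\in A(i)$. A policy is Markov if its $n$th action is $f_n(z_n)$ with $f_n\in F$. It is stationary if all the $f_n$ equal one $f$, and it is then denoted by $f$.
\end{definition}

By the Ionescu Tulcea theorem, $\pi\in\Pi$ and $z\in S$ determine the law $\mathbb{P}^\pi_z$ of the states $Z_n=(\tau_n,X_n,C_n)$ and actions $A_n$, with $Z_0=z$ and transitions \eqref{step}.

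\begin{assumption}
For some $\delta,\epsilon>0$, we have $Q((0,\delta]\times E|i,a)\le1-\epsilon$ for all $(i,a)\in K$.
\end{assumption}

Put $\rho=1-\epsilon+\epsilon e^{-\alpha\delta}<1$. Under Assumption 1, the conditional mean of $e^{-\alpha(\tau_{n+1}-\tau_n)}$ given the past is at most $\rho$. Hence $\Ex[e^{-\alpha\tau_n}]\le e^{-\alpha t}\rho^n$, and since $\tau_n$ increases,
\begin{equation}\label{nonexp}
\tau_n\to\infty\quad\mathbb{P}^\pi_z\text{-almost surely, for all $z\in S$ and $\pi\in\Pi$.}
\end{equation}

By \eqref{nest}, $C_n$ increases to a finite limit
\[
C_\infty=\lambda+\sum_{n\ge0}\int_{\tau_n}^{\tau_{n+1}}e^{-\alpha u}c(X_n,A_n)\,du .
\]
The value of a policy and the value function are
\[
V_{\infty\pi}(z)=\Ex[U(C_\infty)],\qquad V_\infty(z)=\inf_{\pi\in\Pi}V_{\infty\pi}(z),
\]
and $\pi$ is optimal if $V_{\infty\pi}=V_\infty$. The original problem with initial state $i$ is the case $z=(0,i,0)$. There each $C_n$ is a function of the observed times, states and actions, so the augmentation gives the controller no new information.

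\section{Infinite Horizon Problem}
Define
\[
\lo(z)=U(\lambda),\qquad \hi(z)=U(r(z)),\qquad
B=\{v:S\to\mathbb{R}\ \text{measurable}:\ \lo\le v\le\hi\}.
\]
(In \cite{BS21}, $\lo$ is written $U$, and members of $B$ are written as non-negative, which is automatic if $U\ge0$. We allow real values so that $\lo\in B$ for every utility.) For $v\in B$, with $z'$ as in \eqref{step}, set
\[
Lv(z,a)=\sum_{j}\int v(z')\,Q(ds,j|i,a),\qquad Tv(z)=\inf_{a\in A(i)}Lv(z,a).
\]
Both operators are monotone in $v$. By \eqref{nest}, the integrand $v(z')$ lies in the interval $[\lo(z),\hi(z)]$. So does $Tv(z)$, and so does every $v(Z_n)$ when $Z_0=z$. This justifies each use of bounded convergence below. A minimizer of $v$ is an $f\in F$ with $Lv(z,f(z))=Tv(z)$ for all $z$.

\begin{assumption}
Each $A(i)$ is compact, and $a\mapsto Lv(z,a)$ is continuous on $A(i)$ for all $v\in B$ and $z=(t,i,\lambda)\in S$.
\end{assumption}

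These are parts (i) and (iii) of \cite[Assumption 2]{BS21}; part (ii), the continuity of $c(i,\cdot)$, is not used. Like \cite{BS21}, we use the standard selection theorem \cite[Theorem 18.19]{AB06}: if $Y$ is a measurable space, $D$ is a non-empty compact metric space, and $g:Y\times D\to\mathbb{R}$ is measurable in $y$ and continuous in $a$, then $\min_a g(y,a)$ is measurable in $y$ and is attained at $a=f(y)$ for some measurable $f:Y\to D$. Apply it to $Lv$ for each of the countably many $i$. It follows that, under Assumption 2, every $v\in B$ has a minimizer and $T$ maps $B$ into $B$.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and let $U$ be continuous and non-decreasing.
\begin{itemize}
\item[(a)] The function $V_\infty$ belongs to $B$ and is the only fixed point of $T$ in $B$. Moreover, $T^n\lo\uparrow V_\infty$ and $T^n\hi\downarrow V_\infty$ pointwise.
\item[(b)] The function $V_\infty$ has a minimizer, and each of its minimizers is an optimal stationary policy.
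\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: any fixed point $v\in B$ equals $V_\infty$, and its minimizers are optimal.}
Fix $z$ and $\pi$. Since $Lv(\cdot,a)\ge Tv=v$ for admissible $a$,
\begin{equation}\label{sub}
\Ex[v(Z_{n+1})]=\Ex[Lv(Z_n,A_n)]\ge\Ex[v(Z_n)].
\end{equation}
Since $v\in B$,
\[
U(C_n)\le v(Z_n)\le U\Big(C_n+\frac{\bar c}{\alpha}e^{-\alpha\tau_n}\Big).
\]
By \eqref{nonexp} and the continuity of $U$, both ends tend to $U(C_\infty)$ almost surely. Bounded convergence now gives
\[
v(z)\le\lim_{n\to\infty}\Ex[v(Z_n)]=V_{\infty\pi}(z).
\]
If $\pi=f$ for a minimizer $f$ of $v$, then equality holds in \eqref{sub} for every $n$, and hence in the last display. Thus $v=V_{\infty f}=V_\infty$.

\emph{Step 2: both iterations converge to fixed points.}
The monotone map $T$ sends $B$ into itself, and $\lo,\hi$ are the least and greatest elements of $B$. So $T^n\lo$ increases and $T^n\hi$ decreases. Let $v_n$ be either sequence, and let $v\in B$ be its pointwise limit. Fix $z=(t,i,\lambda)$. The functions $Lv_n(z,\cdot)$ form a monotone sequence, and they converge pointwise to $Lv(z,\cdot)$ by bounded convergence. By Assumption 2, they and their limit are continuous on the compact set $A(i)$. By Dini's theorem the convergence is uniform, so the minima converge:
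\[
Tv(z)=\lim_{n\to\infty}Tv_n(z)=\lim_{n\to\infty}v_{n+1}(z)=v(z).
\]

By Step 1, both limits equal $V_\infty$, there is no other fixed point in $B$, and (b) holds.
\end{proof}

The exponential case \cite[Corollary 2]{BS21} follows directly.

\begin{corollary}
Let Assumptions 1 and 2 hold with $U(\lambda)=\frac1\gamma e^{\gamma\lambda}$, $\gamma\ne0$. Then $V_\infty(t,i,\lambda)=e^{\gamma\lambda}h_\infty(t,i)$, where $h_\infty$ is the only measurable solution of
\[
h(t,i)=\inf_{a\in A(i)}\sum_j\int e^{\gamma\frac{c(i,a)}{\alpha}(e^{-\alpha t}-e^{-\alpha(t+s)})}\,h(t+s,j)\,Q(ds,j|i,a)
\]
that satisfies $\frac1\gamma\le h(t,i)\le\frac1\gamma\exp\big(\gamma\frac{\bar c}{\alpha}e^{-\alpha t}\big)$.
\end{corollary}

\begin{proof}
For measurable $h$, the stated bounds say exactly that $e^{\gamma\lambda}h(t,i)$ lies in $B$. The operator $T$ preserves this product form and replaces $h$ by the right-hand side of the equation. Since $\lo$ has this form, so does $V_\infty=\lim_nT^n\lo$. Now apply Theorem \ref{main}(a).
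\end{proof}

\section{Finite Horizon Problem}
On the way to its main theorem, \cite{BS21} computes $V_N(z)=\inf_{\pi\in\Pi}\Ex[U(C_N)]$ and bounds its distance from $V_\infty$. We did not need these results, but the argument of \eqref{sub} recovers them too.

\begin{theorem}\label{finite}
Let Assumptions 1 and 2 hold, let $U$ be continuous and non-decreasing, and let $N\ge1$.
\begin{itemize}
\item[(a)] For $w\in B$ we have $T^Nw(z)=\min_{\pi\in\Pi}\Ex[w(Z_N)]$. The minimum is attained by any Markov policy in which $f_n$ is a minimizer of $T^{N-n-1}w$ for $0\le n<N$. In particular, $V_N=T^N\lo$.
\item[(b)] If $z=(t,i,\lambda)$ and $U$ is Lipschitz with constant $M$ on $[\lambda,r(z)]$, then
\[
0\le V_\infty(z)-V_N(z)\le T^N\hi(z)-T^N\lo(z)\le M\frac{\bar c}{\alpha}e^{-\alpha t}\rho^N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put $w_n=T^{N-n}w$. For $0\le n<N$ and any $\pi$,
\[
\Ex[w_{n+1}(Z_{n+1})]=\Ex[Lw_{n+1}(Z_n,A_n)]\ge\Ex[w_n(Z_n)],
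\]
with equality for the stated policies. Chaining these $N$ inequalities gives the claim.

(b) The first two inequalities follow from (a) and Theorem \ref{main}. Let $\pi$ attain the minimum in (a) for $w=\lo$. By (a) for $w=\hi$ and by \eqref{nest},
\[
T^N\hi(z)-T^N\lo(z)\le\Ex\big[U(r(Z_N))-U(C_N)\big]\le M\frac{\bar c}{\alpha}\,\Ex[e^{-\alpha\tau_N}].
\]
The last expectation is at most $e^{-\alpha t}\rho^N$, as shown in Section 2.
\end{proof}

\begin{remark}
We close with two comments on the hypotheses.
\begin{enumerate}
\item The error bounds in \cite{BS21} are Theorem \ref{finite}(b) with $M=U'_+(r(z))$ for convex $U$, and with $M=U'_-(\lambda)$, read as $U'(0)$ at $\lambda=0$, for concave $U$. Theorem \ref{main} needs no such constant. For instance, it applies to $U(\lambda)=\sqrt\lambda$ and to continuous increasing S-shaped utilities, which the infinite horizon theorems of \cite{BS21} exclude.
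\item The proof of Theorem \ref{main} uses Assumption 1 only through \eqref{nonexp}, so the theorem holds with \eqref{nonexp} in its place. This condition cannot simply be dropped. Take $E=\{1,2,\dots\}$, a single action, $c\equiv0$, $\bar c=\alpha=1$ and $U(\lambda)=\lambda$, and let the process move from $i$ to $i+1$ after time $2^{-i}$. Then Assumption 2 holds, but $\lambda$ and $\lambda+\exp(-t-2^{1-i})$ are two different fixed points of $T$ in $B$.
\end{enumerate}
\end{remark}

\end{document}
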